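\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cL}{\mathcal L}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\mathbf e}

\begin{document}
\title{\bf On the singular values of powers of random matrices:\\
a universal law for exponents of order $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bX$ be an $n\times n$ matrix with independent centred entries of
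variance one and uniformly bounded 25th moments. The entries are either all
real, or all complex with $\E X_{jk}^2=0$. Let $s_1,\dots,s_n$ be the singular
values of $\bW=n^{-m/2}\bX^m$, and put
$$
\nu_n^{(m)}=\frac mn\sum_{k=1}^n\delta_{s_k^2/m}.
$$
We prove that if $m\to\infty$ and $m/\sqrt n\to t<\infty$, then $\nu_n^{(m)}$
converges in probability to a non-random measure $\nu_t$ on $(0,\infty)$ which
depends on $t$ only. The measure $\nu_0$ is the limit of the rescaled
Fuss--Catalan laws and is carried by $(0,e]$. For $t>0$ a different law
appears. We construct it from the edge process of the Ginibre ensemble and show
that it has a log-normal tail. As $t\to\infty$ it approaches, on a logarithmic
scale, the profile of the eigenvalues at the edge of the circular law.
\end{abstract}

\section{Introduction}
Let $X_{jk}$, $1\le j,k\le n$, be independent random variables, whose laws may
depend on $n$. Assume that
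\begin{equation}\label{cond}
\begin{gathered}
\E X_{jk}=0,\qquad \E|X_{jk}|^2=1,\qquad \E|X_{jk}|^{25}\le M<\infty,\\
\text{and either all $X_{jk}$ are real, or $\E X_{jk}^2=0$ for all $j,k$.}
\end{gathered}
\end{equation}
Write $\bX=(X_{jk})$, and let $s_1\ge\dots\ge s_n$ be the singular values of
$\bW=n^{-m/2}\bX^m$. For fixed $m$, Alexeev, G\"otze and Tikhomirov
\cite{AGT1,AGT2} proved that the expected empirical distribution of the $s_k^2$
tends to the Fuss--Catalan law, whose moments are
$$
\alpha_p(m)=\frac1{mp+1}\binom{mp+p}{p}.
$$
A product of $m$ independent matrices has the same limit. We ask how fast $m$
may grow before this description of a power fails, and what takes its place.

As $m\to\infty$ we have $\alpha_p(m)\sim m^{p-1}p^{p-1}/p!$. The moments are
thus carried by about $n/m$ squared singular values of order $m$, and the
natural object is
$$
\nu_n^{(m)}=\frac mn\sum_{k=1}^n\delta_{s_k^2/m}.
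$$
We write $\nu_n^{(m)}\to\nu$ if $\int xh(x)\,d\nu_n^{(m)}\to\int xh(x)\,d\nu$
in probability for every continuous function $h$ on $[0,\infty)$ of polynomial
growth. Let $\nu_0$ be the limit of the Fuss--Catalan laws in this scaling. It
is the measure on $(0,e]$ with
$$
\int x^p\,d\nu_0=\frac{p^{p-1}}{p!},\qquad p\ge1 .
$$

To describe the other limits, let $\Phi$ be the standard normal distribution
function, continued analytically. The edge process $\mathcal Z$ of the Ginibre
ensemble is the determinantal process in $\mathbb C$ with kernel
$$
\pi^{-1}\exp\{w\bar w'-\tfrac12|w|^2-\tfrac12|w'|^2\}\,\Phi(-w-\bar w').
$$
Form an upper triangular matrix $\bA_R$ as follows. Its diagonal lists the
points of $\mathcal Z$ in the disc $|w|\le R$ by increasing modulus. The
entries above the diagonal are independent standard complex Gaussian variables.
Let $\Pi_{\ell,R}$ be the (oblique) spectral projection of $\bA_R$ for the
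eigenvalues in the square $|\re w|,|\im w|\le\ell/2$, and put
$\bB_{\ell,R}=(tR)^{-1/2}e^{t\bA_R}\Pi_{\ell,R}$. Our main result is the
following theorem.

\begin{thm}\label{main}
For every $t>0$ the limits
\begin{equation}\label{formula}
\int\varphi\,d\nu_t=\lim_{\ell\to\infty}\lim_{R\to\infty}\frac{2\pi t}{\ell}\,
\E\Tr\varphi(\bB_{\ell,R}\bB_{\ell,R}^*),\qquad\varphi\in C_c^1(0,\infty),
\end{equation}
exist and define a measure $\nu_t$ on $(0,\infty)$. If \eqref{cond} holds,
$m\to\infty$ and $m/\sqrt n\to t\in[0,\infty)$, then $\nu_n^{(m)}\to\nu_t$.
\end{thm}

In particular, real and complex matrices have the same limit. The measures
$\nu_t$ connect the Fuss--Catalan law with the edge of the circular law.

\begin{thm}\label{prop}
{\rm(a)} For $t>0$ we have $\int x\,d\nu_t=2t^{-2}\sinh(t^2/2)$. Hence the
measures $\nu_t$, $t\ge0$, are pairwise different.

{\rm(b)} For $t>0$,
$$
\nu_t(x,\infty)=\exp\Big\{-(1+o(1))\frac{(\log x)^2}{2t^2}\Big\}
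\qquad\text{as }x\to\infty .
$$

{\rm(c)} For $h$ as above, $\int xh(x)\,d\nu_t$ is continuous in
$t\in[0,\infty)$. For every real $u$,
$$
\lim_{t\to\infty}\frac1t\,\nu_t(e^{ut},\infty)=\int_u^\infty\Phi(-v)\,dv .
$$
\end{thm}

Passing to subsequences, we obtain the exact range of the Fuss--Catalan limit.

\begin{cor}
Assume \eqref{cond}, $m\to\infty$ and $m=O(\sqrt n)$. Then
$\nu_n^{(m)}\to\nu_0$ if and only if $m=o(\sqrt n)$. If $m/\sqrt n\to t>0$,
then $\|\bW\|^2/m\to\infty$ in probability.
\end{cor}

The Fuss--Catalan moments of powers of a circular element were found by Oravecz
\cite{Or}. Further results for fixed $m$ are in \cite{GKT,DP}. For products of
independent Gaussian matrices, a transition of the local statistics occurs when
$m$ is of order $n$. It was analysed by means of determinantal formulas
\cite{ABK,LWW}, and we know of no such formulas for powers.

The work closest to ours concerns the single statistic $n^{-1}\Tr\bW\bW^*$ for
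complex Gaussian entries. Its expectation is known exactly \cite{AZ,Se}.
Seleznova \cite{Se} identified the scale $m\asymp\sqrt n$ and the limit
$2t^{-2}\sinh(t^2/2)$, and Seleznova and D\"ornemann \cite{SD} determined when
this statistic concentrates. The critical scale and the value in part (a) are
therefore theirs. What is new here is the limit of the whole distribution, its
universality, and parts (b) and (c). We do not obtain a closed formula for
$\nu_t$, and we make no claim for non-Gaussian entries when
$m/\sqrt n\to\infty$. The number 25 in \eqref{cond} has not been optimised.

By part (b) the moments of $\nu_t$ violate Carleman's condition, so convergence
of moments, as used in \cite{AGT1}, would not identify the limit. For Gaussian
entries we expand $\bW$ in the eigenvectors of $\bX$. Only about $\sqrt n$
eigenvalues near the boundary of the spectrum matter. We cut the boundary into
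boxes and show that the boxes contribute almost orthogonal summands. Distant
eigenvalues multiply each summand by an asymptotically non-random scalar, and a
law of large numbers over the boxes gives \eqref{formula}. The recursion used
for this is a matrix version of that of Chalker and Mehlig \cite{CM} and
Bourgade and Dubach \cite{BD}; see also \cite{CR}. General entries are treated
by Lindeberg's replacement method. It requires sharp moment bounds for paths of
length $\sqrt n$, which are proved in the Appendix. There we use a reduction to
diagrams, as in \cite{FS}, and an encoding in the spirit of \cite{FK}.

\section{Auxiliary results}
We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator,
Hilbert--Schmidt and trace norms. Positive constants $C,c$ do not depend on
$n$. We put $\bV=m^{-1/2}\bW$ and abbreviate $\nu_n^{(m)}$ to $\nu_n$.

\subsection{Truncation}\label{trunc}
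Let $b=n^{1/12}$. For an entry $X$, let $\mathcal A$ be the union of
$\{|X|>b\}$ and an independent event of probability $\epsilon=Mb^{-25}$. On
$\mathcal A$, replace $X$ by $\E[X\,|\,\mathcal A]$. Since $\E X=0$,
$$
|\E XI_{\mathcal A}|=(1-\epsilon)\,|\E XI\{|X|>b\}|\le b\epsilon ,
$$
so the new value has modulus at most $b$. Doing this independently for all
entries, we obtain a matrix with independent entries such that
\begin{equation}\label{T}
\E X_{jk}=0,\qquad\E|X_{jk}|^2\le1,\qquad|X_{jk}|\le n^{1/12}.
\end{equation}
It differs from the original matrix with probability at most
$2n^2\epsilon\to0$. Absolute moments of order at least one do not increase, and
$\E|X_{jk}|^2$ and $\E X_{jk}^2$ change by $O(b^{-23})=O(n^{-1})$.

If $m/\sqrt n\to t>0$ and $\bX$ is Gaussian or satisfies \eqref{T}, then Lemma
\ref{paths}(c) of the Appendix gives
\begin{equation}\label{UI}
\sup_n\E\Big(\int x^p\,d\nu_n\Big)^2<\infty,\qquad p=1,2,\dots
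\end{equation}

\subsection{Symmetrization}
Let $\mathcal F$ be the class of functions $\varphi$ on $[0,\infty)$ such that
$\varphi(0)=0$ and $s\mapsto\varphi(s^2)$ is Lipschitz and of bounded
variation. For $\varphi\in\mathcal F$ put $\cL(\bA)=\Tr\varphi(\bA\bA^*)$, so
that $\int\varphi\,d\nu_n=\frac mn\cL(\bV)$. Mirsky's inequality and
interlacing give
\begin{equation}\label{mirsky}
|\cL(\bA)-\cL(\bB)|\le C\min\{\|\bA-\bB\|_1,\ \operatorname{rank}(\bA-\bB)\}.
\end{equation}
Now take $\varphi(x)=x/(a+x)$ with $a>0$, and put
$$
\mathbf H=\begin{pmatrix}0&\bV\\ \bV^*&0\end{pmatrix},\qquad
\mathbf R=(\mathbf H-i\sqrt a)^{-1}.
$$
Then $\cL(\bV)=n-\frac{\sqrt a}{2i}\Tr\mathbf R$. Suppose that $\bV$ depends
smoothly on a real parameter. The derivatives of $\mathbf H$ have trace zero,
so $\mathbf R^2$ may be replaced by $\mathbf R^2+a^{-1}$ in
$\Tr\mathbf R^2\mathbf H^{(p)}$. Moreover
$\|\mathbf R^2+a^{-1}\|_2\le C\|\bV\|_2$. Differentiating the resolvent, we get
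\begin{equation}\label{der}
\begin{aligned}
|\cL'|&\le C\|\bV\|_2\|\bV'\|_2,\qquad
|\cL''|\le C(\|\bV\|_2\|\bV''\|_2+\|\bV'\|_2^2),\\
|\cL'''|&\le C(\|\bV\|_2\|\bV'''\|_2+\|\bV'\|_2\|\bV''\|_2+\|\bV'\|\,\|\bV'\|_2^2).
\end{aligned}
\end{equation}

\subsection{Ginibre matrices}
Let $\bY$ have independent standard Gaussian entries, complex or real. In the
real case we assume that $n$ is even. Write
$$
\bY=\sum_{i=1}^n\zeta_i\,\kappa_i\,r_il_i^*,
$$
where $\zeta_i$ are the eigenvalues, $r_i,l_i$ are unit right and left
eigenvectors, and $\kappa_i\ge1$ are the norms of the spectral projections. We
recall three groups of known facts.

\medskip\noindent{\it Schur form} \cite{CM,Ed}.
Order the eigenvalues by any rule that depends on the eigenvalues only, keeping
conjugate pairs together in the real case. Given the eigenvalues, $\bY$ is
distributed, up to unitary similarity, as a block upper triangular matrix. The
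entries above the diagonal blocks are independent standard Gaussian variables
(real if $\bY$ is real), independent of these blocks. The diagonal blocks are
the eigenvalues, except that a pair $x\pm iy$ of a real matrix gives the block
$$
\begin{pmatrix}x&b\\-c&x\end{pmatrix},\quad b\ge c>0,\ bc=y^2,
\qquad\text{unitarily similar to}\quad
\begin{pmatrix}x+iy&\delta\\0&x-iy\end{pmatrix}.
$$
The variables $\delta=b-c$ are conditionally independent, with densities
proportional to $\delta e^{-\delta^2/2}(\delta^2+4y^2)^{-1/2}$. Their moments
are bounded uniformly in $y$.

\medskip\noindent{\it Correlation functions} \cite{BS}.
In the complex case the eigenvalues are determinantal with kernel
$$
\mathcal K_n(z,z')=\pi^{-1}e^{-(|z|^2+|z'|^2)/2}\sum_{j<n}(z\bar z')^j/j!\,.
$$
In the real case those in the upper half-plane are Pfaffian. With $y=\im z$ and
$y'=\im z'$, the off-diagonal entry of the $2\times2$ kernel (up to conjugation
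by unimodular factors) and the modulus of its diagonal entries are
$$
\omega(y)\omega(y')\frac{i(\bar z'-z)}{2\sqrt{yy'}}\mathcal K_{n-1}(z,z')
\quad\text{and}\quad
\omega(y)\omega(y')\frac{|z-z'|}{2\sqrt{yy'}}|\mathcal K_{n-1}(z,\bar z')|.
$$
Here $\omega(y)^2=\sqrt{2\pi}\,ye^{2y^2}\operatorname{erfc}(\sqrt2y)$ is at
most $1$ and equals $1+O(y^{-2})$.

Let $\rho_k$ be the correlation functions of the non-real eigenvalues, and let
$\mathcal P$ be a Poisson variable with mean $|z|^2$. Since
$\pi\mathcal K_n(z,z)=\Pr\{\mathcal P<n\}$, Chernoff's bound gives
\begin{equation}\label{dens}
\pi\rho_1(z)\le\exp\{-(|z|-\sqrt n)_+^2\}.
\end{equation}
Summation by parts gives
$|\mathcal K_n(z,z')|\le C|zz'|^{-1/2}/|\sin\frac12\arg(z\bar z')|$. So in the
region $\im z\ge\varepsilon\sqrt n$, $|z|\le2\sqrt n$ the diagonal entries of
the Pfaffian kernel are $O(n^{-1/2})$. In both cases we have in this region,
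with constants depending on $\varepsilon$,
\begin{equation}\label{corr}
\begin{gathered}
|\pi\rho_1(z)-I\{|z|\le\sqrt n\}|\le Ce^{-(|z|-\sqrt n)^2/2}+C/n,\\
\rho_k\le C_k,\qquad\rho_2(z,z')\le\rho_1(z)\rho_1(z')+C/n.
\end{gathered}
\end{equation}
If $\theta=\theta_n$ has a limit in $(0,\pi)$, then the correlation functions
of the points $e^{-i\theta}\zeta_j-\sqrt n$ converge locally uniformly to those
of $\mathcal Z$. By the bound on $\mathcal K_n$, two such processes with
different limiting angles converge jointly to independent copies of
$\mathcal Z$.

The expected number of real eigenvalues is $O(\sqrt n)$, and their normalised
intensity, rescaled by $\sqrt n$, tends to the uniform law on $[-1,1]$
\cite{EKS}.

\medskip\noindent{\it Spectral projections.}
In the complex case the measure $\E\sum_i\kappa_i^2\delta_{\zeta_i}$ has
density
\begin{equation}\label{On}
\mathcal O_n(z)=\pi^{-1}\E(n-\mathcal P)_+\le\sqrt n\,\big(1+(\sqrt n-|z|)_+\big).
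\end{equation}
In the real case its density on $\{|\im z|\ge1\}$ is at most $2\mathcal O_n(z)$;
see \cite{CM} and \cite[(2.8), (2.10)]{WCF}. In both cases
$\max_i\kappa_i\le n^C$ with probability tending to one, by \eqref{On} and
\cite{BGKS} respectively.

\begin{lem}\label{overlap}
For non-real eigenvalues $\zeta_i\ne\zeta_j$, the conditional expectation of
$|r_i^*r_j|^2+|l_i^*l_j|^2$ given all eigenvalues is at most
$C/(1+|\zeta_i-\zeta_j|^2)$.
\end{lem}
\begin{proof}
Put the blocks of $\zeta_i$ and $\zeta_j$ first in the Schur form. They span a
leading submatrix of order at most four. Let $d^2$ be its squared
Hilbert--Schmidt norm minus the sum of the squared moduli of its eigenvalues.
The conditional mean of $d^2$ is bounded. Make this submatrix triangular in an
orthonormal basis that starts with $r_i$. The part above the diagonal has
Hilbert--Schmidt norm $d$. The first coordinate of the eigenvalue equation for
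$r_j$ now gives $|\zeta_i-\zeta_j|\,|r_i^*r_j|\le d$. For left eigenvectors,
apply this to $\bY^*$.
\end{proof}

Let $z_0=\sqrt n\,e^{i\theta}$ with $\sin\theta\ge2\varepsilon$, where
$\varepsilon>0$ is fixed. We write $o_P(1)$ for a quantity that tends to zero
in probability, uniformly in $\theta$, when $n\to\infty$ and then $R\to\infty$.
The symbol $O_P(1)$ denotes tightness in the same sense.

\begin{lem}\label{sums}
If the sums run over the eigenvalues with $|\zeta_j-z_0|>R$, then
$$
\sum|\zeta_j-z_0|^{-2}=\log(\sqrt n/R)+o_P(1),\qquad
\sum|\zeta_j-z_0|^{-3}=o_P(1).
$$
\end{lem}
\begin{proof}
Polar coordinates around $z_0$ give, as $n\to\infty$,
$$
\int_{|z|\le\sqrt n,\,|z-z_0|>R}\frac{d^2z}{\pi|z-z_0|^2}
=\frac1\pi\int_{-\pi/2}^{\pi/2}\log_+\frac{2\sqrt n\cos\psi}{R}\,d\psi
=\log\frac{\sqrt n}R+o(1).
$$
Split the first sum and this integral at $|z-z_0|=\varepsilon\sqrt n$. The
outer parts differ by $o_P(1)$, by the circular law. By \eqref{corr}, the mean
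of the inner sum differs from the inner integral by
$O(R^{-1}+n^{-1}\log n)$, and its variance is $O(R^{-2}+n^{-1}\log^2n)$. In the
second sum the outer part is $O(n^{-1/2})$, and the inner part has mean at most
$2/R$.
\end{proof}

\section{The proof of the main result for Gaussian matrices}\label{gauss}
In this section $\bX=\bY$, $\tau:=m/\sqrt n\to t>0$ and $\varphi\in\mathcal F$.
We have
$$
\bV=\sum_id_i\,r_il_i^*,\qquad d_i=m^{-1/2}(\zeta_i/\sqrt n)^m\kappa_i .
$$
For a set $J$ of indices let $\bV_J$ be the corresponding partial sum. Put
$\Gamma=(r_i^*r_j)_{i,j\in J}$, $\Xi=(l_i^*l_j)_{i,j\in J}$ and
$\bD=\operatorname{diag}(d_i)_{i\in J}$. By polar decomposition,
\begin{equation}\label{gram}
\bV_J\ \text{ and }\ \Gamma^{1/2}\bD\,\Xi^{1/2}\ \text{ have the same non-zero
singular values.}
\end{equation}

Fix a large $\ell$. For integers $\alpha$ such that
$\theta_\alpha=\alpha\ell/\sqrt n$ satisfies
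$1/\ell\le|\theta_\alpha|\le\pi-1/\ell$, define the box
$$
Q_\alpha=\Big\{z:\ \big||z|-\sqrt n\big|\le\frac\ell2,\
|\arg z-\theta_\alpha|<\frac{\ell}{2\sqrt n}\Big\}
$$
with centre $z_\alpha=\sqrt n\,e^{i\theta_\alpha}$. The number of boxes is
$(2\pi-4/\ell+o(1))\sqrt n/\ell$. Let $\bV_\alpha$ be the partial sum over
$\zeta_i\in Q_\alpha$.

\begin{lem}\label{boxes}
The quantity $n^{-1/2}\big(\cL(\bV)-\sum_\alpha\cL(\bV_\alpha)\big)$ tends to
zero in probability when $n\to\infty$ and then $\ell\to\infty$.
\end{lem}
\begin{proof}
Fix $1\le K\le\ell/2$. Let $J$ be the set of those $i$ for which $\zeta_i$ lies
in a box, $||\zeta_i|-\sqrt n|\le K$ and $\kappa_i\le K^2n^{1/4}$. By
\eqref{mirsky}, deleting the terms with $i\notin J$ changes $\cL(\bV)$ and
$\sum_\alpha\cL(\bV_\alpha)$ by at most $C\sum_{i\notin J}\min(1,|d_i|)$.

Consider first the eigenvalues with $|\im\zeta_i|<1$. The expected number of
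those with $|\zeta_i|>\sqrt n-n^{1/4}$ is $o(\sqrt n)$. For the others
$|d_i|\le n^C\exp(-cn^{1/4})$, with probability tending to one. Now let
$|\im\zeta_i|\ge1$. From $2\kappa_i\le n^{1/4}+n^{-1/4}\kappa_i^2$,
\eqref{dens} and \eqref{On} we get
\begin{equation}\label{deep}
\E\sum_{|\zeta_i|<\sqrt n-K}|d_i|\le
C\sqrt{n/\tau}\int_K^\infty(1+y)e^{-\tau y}\,dy .
\end{equation}
(In the complex case this holds for every $m$, and with no restriction on
$\im\zeta_i$.) The expected number of eigenvalues with $|\zeta_i|>\sqrt n+K$ is
at most $C\sqrt n\,e^{-K^2}$. In the annulus $||z|-\sqrt n|\le K$, on average
at most $CK\sqrt n/\ell$ eigenvalues lie outside the boxes. By \eqref{On} and
Markov's inequality, on average at most $C\sqrt n/K^2$ of those in the annulus
have $\kappa_i>K^2n^{1/4}$. Thus, outside an event of vanishing probability,
the expected cost of the deletion is at most
$C\sqrt n\,(K^{-2}+K/\ell+o(1))$.

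Let $\Gamma_0,\Xi_0$ be obtained from $\Gamma,\Xi$ by setting to zero the
entries that join different boxes. By \eqref{gram}, it remains to compare
$\cL(\Gamma^{1/2}\bD\Xi^{1/2})$ with $\cL(\Gamma_0^{1/2}\bD\Xi_0^{1/2})$.
Suppose that $z$ is at distance $x$ from the radial sides of its box. Then the
integral of $(1+|z-z'|^2)^{-1}$ over the part of the annulus outside this box
is at most $CK/(1+x)$. Lemma \ref{overlap} and \eqref{corr} give, for large
$n$,
$$
\E\|\Gamma-\Gamma_0\|_2^2+\E\|\Xi-\Xi_0\|_2^2\le CK^2\sqrt n\,\frac{\log\ell}{\ell}.
$$
Here pairs from opposite half-planes contribute only $O(1)$, since their
expected number is $O(n)$ and their distance is of order $\sqrt n$.

We have $\|\bD\|\le C_K$, and each of the four square roots has
Hilbert--Schmidt norm $|J|^{1/2}$. By the Powers--St\o rmer inequality,
$$
\|\Gamma^{1/2}-\Gamma_0^{1/2}\|_2^2\le\|\Gamma-\Gamma_0\|_1\le
|J|^{1/2}\|\Gamma-\Gamma_0\|_2 ,
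$$
and likewise for $\Xi$. Since $\E|J|\le CK\sqrt n$, H\"older's inequality
yields
\begin{align*}
\E\|\Gamma^{1/2}\bD\Xi^{1/2}-\Gamma_0^{1/2}\bD\Xi_0^{1/2}\|_1
&\le C_K\E|J|^{3/4}\big(\|\Gamma-\Gamma_0\|_2^{1/2}+\|\Xi-\Xi_0\|_2^{1/2}\big)\\
&\le C_K\sqrt n\,(\ell^{-1}\log\ell)^{1/4}.
\end{align*}
Apply \eqref{mirsky} and let $n$, $\ell$ and $K$ tend to infinity, in this
order.
\end{proof}

Let $R>2\ell$. Let $\bY_\alpha$ be the restriction of $\bY$ to the span of the
$r_i$ with $|\zeta_i-z_\alpha|\le R$, together with their conjugates in the
real case. Let $\Pi_\alpha$ be the spectral projection of $\bY_\alpha$ for the
eigenvalues in $Q_\alpha$. Put
$$
\xi_\alpha=\cL\big((tR)^{-1/2}\exp\{te^{-i\theta_\alpha}(\bY_\alpha-z_\alpha)\}\Pi_\alpha\big).
$$
Both $|\xi_\alpha|$ and $|\cL(\bV_\alpha)|$ are at most $k\sup|\varphi|$, where
$k$ is the number of eigenvalues in $Q_\alpha$. For fixed $\ell$ all moments of
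$k$ are bounded, by \eqref{corr}. Since $\bY$ and $\overline{\bY}$ have the
same law, it suffices below to treat boxes in the upper half-plane.

\begin{lem}\label{far}
For fixed $\ell$ we have
$\lim_{R\to\infty}\limsup_{n\to\infty}\max_\alpha\E|\cL(\bV_\alpha)-\xi_\alpha|=0$.
\end{lem}
\begin{proof}
Write $z_0=z_\alpha$ and $\theta=\theta_\alpha$. Take a Schur form whose
leading submatrix $\bY^{(0)}$ represents $\bY_\alpha$. Add the remaining
diagonal blocks $\Delta_j$ one at a time:
$$
\bY^{(j)}=\begin{pmatrix}\bY^{(j-1)}&g_j\\0&\Delta_j\end{pmatrix},
\qquad j=1,\dots,N.
$$
The spectral projections of the $\bY^{(j)}$ for $Q_\alpha$ have a common range
of dimension $k$. Fix an orthonormal basis of this range. Let $\bZ_j$ be the
matrix, with $k$ rows, of the $j$th projection, and let $\bA$ be the matrix of
$e^{-i\theta}(\bY-z_0)$ on the range. The Schur form with the eigenvalues of
$Q_\alpha$ first shows that $\|\bA\|=O_P(1)$: the departure from normality
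$d$, defined as in Lemma \ref{overlap}, is tight and does not increase under
restriction to an invariant subspace. With $\Sigma_j=\bZ_j\bZ_j^*$ we have
\begin{equation}\label{two}
\cL(\bV_\alpha)=\cL\big((1+\bA/\sqrt n)^m(\Sigma_N/m)^{1/2}\big),\qquad
\xi_\alpha=\cL\big(e^{t\bA}(\Sigma_0/tR)^{1/2}\big).
\end{equation}
It therefore suffices to prove that
\begin{equation}\label{goal}
\Sigma_N/\sqrt n=O_P(1),\qquad\Sigma_N/\sqrt n-\Sigma_0/R=o_P(1).
\end{equation}
The first relation follows from \eqref{On}, because
$\Tr\Sigma_N\le k\sum_{\zeta_i\in Q_\alpha}\kappa_i^2$.

Put $U_j=(z_0-\Delta_j)^{-1}$ and $u_j=\|U_j\|_2$. For a block of order two
with eigenvalues $\zeta,\bar\zeta$, where $\im\zeta>0$,
$$
u_j^2=|z_0-\zeta|^{-2}\big(1+O(\delta^2/n)\big)+|z_0-\bar\zeta|^{-2}.
$$
Hence Lemma \ref{sums} shows that $c_j=\prod_{i\le j}(1+u_i^2)$ and
$\eta=(1+\|\bA\|)^3\sum_ju_j^3$ satisfy
\begin{equation}\label{cN}
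c_N=(1+o_P(1))\sqrt n/R,\qquad\eta=o_P(1).
\end{equation}

Condition on $\bY^{(0)}$ and on all $\Delta_j$, and assume that $\eta\le1/8$.
Then $(1+\|\bA\|)u_j\le1/2$. We have $\bZ_j=(\bZ_{j-1},y_j)$, and the relation
$\bZ_j\bY^{(j)}=(z_0+e^{i\theta}\bA)\bZ_j$ reads
$y_j=(\bZ_{j-1}g_j-e^{i\theta}\bA y_j)U_j$. Thus
$$
\|y_j-\bZ_{j-1}g_jU_j\|_2\le2\|\bA\|u_j^2\|\bZ_{j-1}g_j\|_2 .
$$
For real and for complex $g_j$, the mean of $g_jU_jU_j^*g_j^*$ is $u_j^2$ times
the identity. It follows that
$$
\Sigma_j=\Sigma_{j-1}+y_jy_j^*=(1+u_j^2)\Sigma_{j-1}+M_j+M_j'.
$$
Given the past, $M_j$ has mean zero, and the $L^2$ norms of $\|M_j\|_1$ and
$\|M'_j\|_1$ are at most $Cu_j^2\Tr\Sigma_{j-1}$ and
$C\|\bA\|u_j^3\Tr\Sigma_{j-1}$. So at step $j$ the second moment of
$\Tr\Sigma_j/c_j$ grows at most by the factor $1+C(1+\|\bA\|)u_j^3$. It
therefore stays below $C(\Tr\Sigma_0)^2$. Summing the increments of
$\Sigma_j/c_j$ and using the orthogonality of the $M_j$, we obtain, still
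conditionally,
$$
\E\|\Sigma_N/c_N-\Sigma_0\|_2\le C\sqrt\eta\,\Tr\Sigma_0 .
$$
Hence $\Sigma_N/c_N-\Sigma_0=o_P(1)\Tr\Sigma_0$. Taking traces and using
$k=O_P(1)$ and \eqref{cN}, we find $\Tr\Sigma_0/R=O_P(1)$. Now \eqref{goal}
follows from \eqref{cN}.
\end{proof}

\begin{lem}\label{local}
Fix $\ell$ and $R$. If $\theta_\alpha$ and $\theta_\beta$ tend to different
limits in $(0,\pi)$, then $(\xi_\alpha,\xi_\beta)$ converges in law to a pair
of independent copies of $\cL(\bB_{\ell,R})$.
\end{lem}
\begin{proof}
In this proof $R$ stays fixed in the symbols $o_P$ and $O_P$. List first the
eigenvalues within distance $R$ of $z_\alpha$, by increasing distance, and then
do the same for $z_\beta$. The corresponding leading submatrix $\bY'$ of the
Schur form has order $O_P(1)$.

In the real case pass to the basis $v_\pm=(1,\pm i)^T/\sqrt2$ in every block.
A diagonal block then has off-diagonal entries of modulus $\delta/2$ and
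diagonal entries $x\pm i(y^2+\delta^2/4)^{1/2}=x\pm iy+o_P(1)$. For a real
Gaussian $2\times2$ block $g$, the entry $v_+^*gv_+$ is a standard complex
Gaussian variable.

Group the basis vectors according to the centres $z_\alpha,z_\beta$ and, in the
real case, $\bar z_\alpha,\bar z_\beta$. Then $\bY'$ is the diagonal matrix of
the centres plus $O_P(1)$. Its diagonal block at $z_\alpha$ is
$z_\alpha+e^{i\theta_\alpha}\bA_\alpha+o_P(1)$. Here $\bA_\alpha$ is upper
triangular, with the points $e^{-i\theta_\alpha}\zeta_j-\sqrt n$ on the
diagonal and independent standard complex Gaussian variables above it. The same
holds for $\beta$, and $(\bA_\alpha,\bA_\beta)$ converges in law to two
independent copies of $\bA_R$.

The distances between the centres tend to infinity. By perturbation theory for
invariant subspaces, a similarity of the form $1+o_P(1)$ removes the
off-diagonal blocks of $\bY'$ and changes the diagonal blocks by $o_P(1)$.
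Almost surely $\mathcal Z$ has no point on the boundary of the square or of the
disc. The spectral projection is therefore continuous at the limit, and the
continuous mapping theorem gives the claim.
\end{proof}

By Lemma \ref{local} and the moment bounds,
$\E\xi_\alpha\to\E\cL(\bB_{\ell,R})$ uniformly in $\alpha$. Also, the
covariance of $\xi_\alpha$ and $\xi_\beta$ tends to zero uniformly over pairs
in one half-plane with $|\theta_\alpha-\theta_\beta|$ bounded below. Hence
$$
\frac mn\sum_\alpha\xi_\alpha\to\frac{(2\pi-4/\ell)\,t}{\ell}\,\E\cL(\bB_{\ell,R})
\qquad\text{in }L^2.
$$
By Lemma \ref{far} these constants are Cauchy as $R\to\infty$, and
$\frac mn\sum_\alpha\cL(\bV_\alpha)$ converges in probability to their limit.
By Lemma \ref{boxes} the same argument applies as $\ell\to\infty$. Thus for
every $\varphi\in\mathcal F$ the iterated limit in \eqref{formula} exists, and
$\int\varphi\,d\nu_n$ converges to it in probability.

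On $C_c^1(0,\infty)\subset\mathcal F$ this limit is a positive linear
functional, so it defines a measure $\nu_t$. Since $\min(1,\sqrt x)$ belongs to
$\mathcal F$, we have $\int_0^\varepsilon x\,d\nu_n\le\sqrt\varepsilon\,O_P(1)$.
Large $x$ are controlled by \eqref{UI}. By Fatou's lemma $\nu_t$ obeys the
corresponding bounds. Hence $\nu_n\to\nu_t$, which proves Theorem \ref{main}
for $\bY$ and $t>0$.

\section{The proof of the main result in the general case}
\subsection{The case $t>0$}
We write $\xi\prec b_n$ if $(\E|\xi|^p)^{1/p}\le C(p,\varepsilon)n^\varepsilon b_n$
for all $p\ge1$ and $\varepsilon>0$, uniformly over the matrices satisfying
\eqref{T}. Fix $a>0$ and put $F(\bX)=\int x(a+x)^{-1}d\nu_n$. Let
$F^{(p)}_{jk}$ be the largest modulus of the $p$th derivative of $F$ with
respect to $X_{jk}$ along a unit direction in $\mathbb C$.

\begin{lem}\label{derivs}
Assume \eqref{T} and $m/\sqrt n\to t>0$. For $p=1,2,3$,
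$$
F^{(p)}_{jk}\prec n^{-3p/4}\quad(j\ne k),\qquad F^{(p)}_{jj}\prec n^{-p/2-1/4}.
$$
\end{lem}
\begin{proof}
Put $\bA=n^{-1/2}\bX$. Let $\mathbf K$ have the columns $\bA^b\be_j$, and let
$\mathbf K'$ have the rows $\be_k^T\bA^b$, $0\le b\le m$. Lemma \ref{paths}(b),
applied to $\bX^*$ and $\bX$ with large $p$, gives
$\|\mathbf K\|,\|\mathbf K'\|\prec1$. In particular $\|\bW\be_j\|\prec1$ for
every $j$, so $\|\bV\|_2\prec n^{1/4}$.

Let $u(z)=\sum_{b=0}^m[\bA^b]_{kj}z^b$. For a polynomial $g$ of degree at most
$m$, the maximum of $|g|^{2p}$ on the unit circle is at most $pm+1$ times its
mean. So Lemma \ref{paths}(a) gives
$\max_{|z|=1}|u(z)-\delta_{jk}|\prec n^{-1/4}$.

By Leibniz' rule, the $p$th derivative of $\bV$ in the direction $e^{i\psi}$ is
$$
\bV^{(p)}=p!\,e^{ip\psi}m^{-1/2}n^{-p/2}\,\mathbf K\mathbf G_p\mathbf K',
$$
where $[\mathbf G_p]_{bb'}$ is the coefficient of $z^{m-p-b-b'}$ in
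$u(z)^{p-1}$. The norm of this Hankel matrix is at most
$\max_{|z|=1}|u(z)|^{p-1}$, and $\bV^{(p)}$ has rank at most $m+1$. For
$j\ne k$ we get
$$
\|\bV^{(p)}\|\prec n^{-3p/4},\qquad\|\bV^{(p)}\|_2\prec n^{1/4-3p/4}.
$$
For $j=k$ these bounds are multiplied by $n^{(p-1)/4}$. Insert them in
\eqref{der} and recall that $F=\frac mn\cL(\bV)$.
\end{proof}

\begin{lem}\label{lind}
Let $m/\sqrt n\to t>0$. Let $\bX$ and $\widetilde\bX$ satisfy \eqref{T}, have
entries with uniformly bounded sixth moments, and be such that
$$
\sum_{j,k}\Big(\big|\E|X_{jk}|^2-\E|\widetilde X_{jk}|^2\big|
+\big|\E X_{jk}^2-\E\widetilde X_{jk}^2\big|\Big)\le Cn .
$$
Then $\E f(F(\bX))-\E f(F(\widetilde\bX))\to0$ for every bounded $f$ with three
bounded derivatives.
\end{lem}
\begin{proof}
Take the two matrices independent and exchange their entries one at a time. At
each step expand $f\circ F$ to second order in the real and imaginary parts of
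the exchanged entry, around zero. By the chain rule, the derivatives of
$f\circ F$ obey the bounds of Lemma \ref{derivs}. The terms of orders zero and
one cancel in expectation. The terms of order two contribute in total
$O(n^{1-5/4+\varepsilon})$.

The remainder for an entry $X$ is at most $|X|^3$ times the average, over
$s\in[0,1]$, of the third derivative at the matrix with entry $sX$. That matrix
satisfies \eqref{T}. By Cauchy's inequality the remainders contribute in total
$O(n^{2-9/4+\varepsilon}+n^{1-7/4+\varepsilon})$.
\end{proof}

Let $\bX$ satisfy \eqref{cond}. We apply Lemma \ref{lind} to the truncations of
$\bX$ and of the Gaussian matrix of the same type. In the real case with odd
$n$ we use the Gaussian matrix of order $n-1$, bordered by zeros. This changes
only $2n-1$ variances, and $(1-1/n)^m\to1$. Section \ref{gauss} now gives
$$
\int\frac{x\,d\nu_n}{a+x}\to\int\frac{x\,d\nu_t}{a+x}
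\qquad\text{in probability, for every }a>0.
$$
These are the Stieltjes transforms of $x\,d\nu_n$ and $x\,d\nu_t$. Hence
$x\,d\nu_n\to x\,d\nu_t$ vaguely on $[0,\infty)$, in probability. Together with
\eqref{UI} this proves $\nu_n\to\nu_t$.

\subsection{The case $t=0$}
We may replace $\bX$ by its truncation. Expand $\E(\Tr(\bW\bW^*)^p)^q$,
$q=1,2$, as in the Appendix, whose notation we use. A partition $\pi$ defines a
graph with $v$ vertices, one edge for each block, and at most $q$ components.
There are at most $\Lambda/2-H/6$ blocks, so the exponent in \eqref{maj}
satisfies $\chi(\pi)\le q-H/12$. Call $\pi$ a forest if $H=0$ and its graph
consists of $q$ trees. Then $\chi(\pi)=q$. For all other partitions
$\chi(\pi)\le q-1/4$.

The exponents $\chi(\pi)$ do not depend on $n$. The Appendix, with $m^2$ in
place of $n$, gives $\mathfrak M(m^2)\le Cm^{q(p+1)}$. So for $n\ge m^2$ the
partitions other than forests contribute at most
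$$
(n/m^2)^{q-1/4}\,\mathfrak M(m^2)\le C(m^2/n)^{1/4}(nm^{p-1})^q .
$$
A forest consists, for each trace, of a non-crossing pairing of the factors
$\bX$ with the factors $\bX^*$. The number of forests is $\alpha_p(m)^q$
\cite{Or,AGT1}. A fraction $1-O(m^2/n)$ of the $n^v$ labellings of a forest are
injective. The injective labellings of forests give distinct terms of the
expansion, each with expectation $n^{-\Lambda/2}(1+O(m/n))$. Therefore
$$
\E(\Tr(\bW\bW^*)^p)^q=(1+o(1))\,(n\alpha_p(m))^q,\qquad q=1,2.
$$
Thus $\int x^pd\nu_n\to p^{p-1}/p!$ in probability. These limits determine a
measure $\mu$ on $[0,e]$ as the limit of $x\,d\nu_n$. By Lagrange inversion,
$w=\int(a+x)^{-1}d\mu$ solves $we^w=1/a$. Hence $aw\to0$ as $a\to0$, so $\mu$
has no atom at zero and $d\mu=x\,d\nu_0$. This completes the proof of Theorem
\ref{main}.

\section{The proof of Theorem \ref{prop}}
Here $\bX=\bY$ is complex Gaussian. By \eqref{UI}, for $t>0$ the expectations
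of $\int xh(x)\,d\nu_n$ converge as well. Part (a) follows from the formula
(see \cite{AZ,Se} and \cite[Proposition 2.1]{SD})
$$
\frac1n\E\Tr\bW\bW^*=\frac n{(m+1)(m+2)}
\Big(\prod_{j=0}^{m+1}\Big(1+\frac jn\Big)-\prod_{j=0}^{m+1}\Big(1-\frac jn\Big)\Big).
$$
The upper bound in (b) follows from the next lemma and Markov's inequality with
$p=\lfloor t^{-2}\log x\rfloor$.

\begin{lem}
For fixed $t>0$ and integers $p\ge2$,
$\int x^pd\nu_t\le\exp\{t^2p^2/2+O(p\log p)\}$.
\end{lem}
\begin{proof}
Write $\Tr(\bW\bW^*)^p=\sum\prod_sW_{i_sj_s}\overline W_{i_{s+1}j_s}$.
Represent the factor $W_{i_sj_s}$ by a word consisting of source $s$, then $m$
letters, then sink $s$. Its $m+1$ gaps carry the summation indices. A Wick
pairing rearranges the $pm$ letters into $p$ new words of $m$ letters, leading
from source $s+1$ to sink $s$. It is encoded by the permutation $\sigma$ of the
gaps under which the element before gap $g$ is now followed by the element
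after gap $\sigma(g)$. The indices must be constant on the cycles of $\sigma$.
Let $N_j$ count the pairings for which $\sigma$ has $p(m+1)-j$ cycles. Then
\begin{equation}\label{series}
\E\int x^pd\nu_n=\sum_jN_j\,m^{1-p}n^{p-1-j},
\end{equation}
and $N_j$ does not depend on $n$. Applying \eqref{UI} with the same $m$ and
with $\lfloor n/2\rfloor$ in place of $n$, we see that the $j$th term is at
most $C_p2^{-j}$. So we may take upper limits term by term.

Fix $j$. The permutation $\sigma$ moves $b\le2j$ gaps, which cut the words into
$b+p$ pieces. Fix the number of cuts in each word and the permutation induced
on the cuts. The pieces are the edges of a bipartite graph on the old and the
new words. Because of the sources and sinks, this graph is connected. Hence the
$2p$ equations which prescribe the lengths of the words have rank $2p-1$. There
are thus at most $(p(m+2))^{b-p+1}/(b-p+1)!$ choices for the lengths of the
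pieces, and none if $b<p-1$.

Only $b=2j$ contributes to the limit. In that case there are $(2j-1)!!$ induced
permutations and at most $(2j+1)^p$ distributions of the cuts. With
$\lambda=t^2p^2/2$ we obtain
$$
\int x^pd\nu_t\le t^{2-2p}\sum_{j\ge0}(2j+1)^{2p}\frac{\lambda^j}{j!}
\le t^{2-2p}(2p^2)^{2p}\exp\{1/p+\lambda e^{2/p}\},
$$
where we used $y^{2p}\le(2p^2)^{2p}e^{y/p}$.
\end{proof}

\begin{lem}
For fixed $t>0$, $\log\nu_t(x,\infty)\ge-(1+o(1))(\log x)^2/(2t^2)$ as
$x\to\infty$.
\end{lem}
\begin{proof}
We use the partial Schur decomposition (see \cite{Fy}). In an orthonormal basis
that starts with an eigenvector,
$\bY=\left(\begin{smallmatrix}z&g^*\\0&\bY'\end{smallmatrix}\right)$. The
expected sum over the eigenvalues of a unitarily invariant quantity $\Psi$ has
the density
$$
c(z)\,\E|\det(z-\bY')|^2\Psi,\qquad c(z)=\frac{e^{-|z|^2}}{\pi(n-1)!},
$$
where $g$ and $\bY'$ are independent and standard Gaussian. Write the adjugate
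of $z-\bY'$ as $\sum_{b=1}^{n-1}z^{n-1-b}\bB_b$. The entries of $\bB_b$ are
homogeneous of degree $b-1$ in $\bY'$. Polynomials of different degrees are
orthogonal, since $e^{i\psi}\bY'$ has the law of $\bY'$. Take
$\Psi=\kappa^2-1=\|g^*(z-\bY')^{-1}\|^2$ and compare the powers of $|z|^2$ with
those in $\mathcal O_n-\rho_1=\pi^{-1}\E(n-1-\mathcal P)_+$. This gives
$$
c(z)|z|^{2(n-1-b)}\E\|\bB_b\|_2^2=\pi^{-1}b\Pr\{\mathcal P=n-1-b\}.
$$
The first row of $\bY^m$ is $(z^m,\,g^*(z^m-\bY'^m)(z-\bY')^{-1})$. In the
product of $z^m-\bY'^m$ with the adjugate, keep only the terms of degree less
than $m$. They come from $z^m$ alone. So the density of
$\E\sum_i\|r_i^*\bV\|^2\delta_{\zeta_i}$ at $|z|=\sqrt n+y$ is at least
$$
\frac{(|z|^2/n)^m}{\pi m}\sum_{b=1}^mb\Pr\{\mathcal P=n-1-b\}
\ \longrightarrow\ \frac{e^{2ty}}{\pi t}\int_0^tv\,\Phi'(v+2y)\,dv .
$$
The convergence is locally uniform in $y$, by the local limit theorem. For
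large $y$ the limit is at least $cy^{-1}e^{2ty}\Phi(-2y)$, while
$\pi\rho_1(z)\to\Phi(-2y)$.

Let $J=\{i:y\le|\zeta_i|-\sqrt n\le y+1\}$ and $x=c_0y^{-1}e^{2ty}$, with a
small $c_0=c_0(t)>0$. For large $n$ we then have
$\E\sum_J\|r_i^*\bV\|^2\ge2x\,\E|J|$. On the other hand,
$$
\sum_J\|r_i^*\bV\|^2=\Tr\Big(\bV\bV^*\sum_Jr_ir_i^*\Big)
\le x|J|+\|(\bV\bV^*-x)_+\|_2\|\Gamma\|_2 .
$$
Lemma \ref{overlap} and $\rho_2\le\rho_1\otimes\rho_1$ give
$\E\|\Gamma\|_2^2\le C\,\E|J|$. By Cauchy's inequality,
$\E\|(\bV\bV^*-x)_+\|_2^2\ge cx^2\E|J|$. Letting $n\to\infty$, we get
$$
\int_{(x,\infty)}s^2\,d\nu_t(s)\ge cx^2\Phi(-2y-2)=e^{-2y^2(1+o(1))},
\qquad y\to\infty.
$$
By H\"older's inequality the left side is at most
$C_p\,\nu_t(x,\infty)^{1-1/p}$ for every $p$. Since $y\sim(\log x)/(2t)$, the
lemma follows.
\end{proof}

\begin{lem}\label{super}
If $\tau=m/\sqrt n\to\infty$, then for every real $u$
$$
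n^{-1/2}\,\E\#\{k:s_k^2>me^{u\tau}\}\to\int_u^\infty\Phi(-v)\,dv .
$$
\end{lem}
\begin{proof}
Put $y_i=|\zeta_i|-\sqrt n$. Fix $K>|u|+1$ and let $J=\{i:|y_i|\le K\}$. By
\eqref{deep}, the terms with $y_i<-K$ have expected trace norm at most
$C_K\sqrt n\,e^{-K\tau}$. Together with \eqref{dens}, this shows that
$\bV-\bV_J$ is a matrix of norm at most $e^{-(K-1/2)\tau}$ plus a matrix of
expected rank at most $\sqrt n\,(Ce^{-K^2}+o(1))$.

We examine the three factors in \eqref{gram}. The recursion in Lemma \ref{far},
started from the single eigenvalue $\zeta_i$, gives the following identity of
\cite{BD}. Given the eigenvalues, the squared norm of the spectral projection
of $\zeta_i$ within the span of $r_i$ and $(r_j)_{j\in J'}$ is distributed as
\begin{equation}\label{prod}
\prod_{j\in J'}\big(1+|\gamma_j|^2|\zeta_i-\zeta_j|^{-2}\big),
\end{equation}
with independent standard complex Gaussian $\gamma_j$. This norm is the
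reciprocal of the distance from $r_i$ to the span of the $r_j$. By the
Gram--Schmidt formula for $\det\Gamma$ and Jensen's inequality,
$$
-\E\log\det\Gamma\le\E\sum_{i,j\in J,\ j<i}\log(1+|\zeta_i-\zeta_j|^{-2})\le C_K\sqrt n .
$$
Since $\Tr|\log\Gamma|\le2|J|-\log\det\Gamma$, on average only $o(\sqrt n)$
eigenvalues of $\Gamma$ lie outside $[e^{-\sqrt\tau},e^{\sqrt\tau}]$. The same
holds for $\Xi$.

It also holds for the numbers $\kappa_i^2/\sqrt n$, $i\in J$. The upper bound
follows from \eqref{On}. For the lower bound, let $\zeta_i$ lie within a fixed
distance of $z_0$. Take $J'$ to be all other indices in \eqref{prod}, and keep
only the factors with $|\zeta_j-z_0|>R$. Then $\log(1+x)\ge x-x^2$ and Lemma
\ref{sums} give $\log\kappa_i^2\ge\log(\sqrt n/R)+o_P(1)$. By rotation
invariance this covers the whole annulus.

Thus $\log|d_i|^2=\tau(2y_i+o(1))$ for all $i\in J$, with $o(\sqrt n)$
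exceptions on average. By Weyl's inequalities for sums and products, for every
$\varepsilon>0$ the expectation in the lemma lies between the numbers
$\E\#\{i:2y_i>u\pm\varepsilon\}$, up to an error $\sqrt n\,(Ce^{-K^2}+o(1))$.
Finally, $n^{-1/2}\E\#\{i:2y_i>u\}\to\int_u^\infty\Phi(-v)\,dv$. Let
$\varepsilon\to0$ and $K\to\infty$.
\end{proof}

To prove (c), take $t_j>0$ with $t_j\to t\in[0,\infty]$ and continuous test
functions $\varphi_j$. Choose $n_j$ so large that, with
$m_j=\lceil t_j\sqrt{n_j}\rceil\ge j$, the integral of $\varphi_j$ against
$\nu_{n_j}^{(m_j)}$ is within $1/j$ of $\int\varphi_j\,d\nu_{t_j}$ in $L^1$. If
$t<\infty$, take $\varphi_j=xh(x)$ and apply Theorem \ref{main} to this
sequence. If $t=\infty$, take for $\varphi_j$ continuous functions lying
between the indicators of $(e^{ut_j},\infty)$ and of
$(e^{(u\pm\varepsilon)t_j},\infty)$, and apply Lemma \ref{super}. Theorem
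\ref{prop} is proved.

\section{Appendix}
\subsection{Moments of long powers of truncated matrices}

\begin{lem}\label{paths}
Let $\bX$ satisfy \eqref{T} or be standard Gaussian. Put $\bA=n^{-1/2}\bX$ and
let $m\le T\sqrt n$. For all integers $p\ge1$, $q\in\{1,2\}$, all $j,k$ and
$|z|=1$ we have, with $C=C(p,T)$,
\begin{align*}
&{\rm(a)}\quad\E\Big|\sum_{b=1}^mz^b[\bA^b]_{jk}\Big|^{2p}\le Cn^{-p/2},\\
&{\rm(b)}\quad\E\Tr\Big(\sum_{b=1}^m(\bA^b)^*\be_j\be_j^T\bA^b\Big)^p\le Cn^{1/2},\\
&{\rm(c)}\quad\E\big(\Tr(\bW\bW^*)^p\big)^q\le Cn^{q(p+1)/2}.
\end{align*}
The same bounds hold for the majorants $\mathfrak M(n)$ defined in \eqref{maj}.
\end{lem}

\begin{proof}
{\it The majorant.}
Expand every entry of a power of $\bA$, or its conjugate, as a sum over
directed paths. There are $r$ paths, where $r=2p$ in (a) and (b), and $r=2pq$
in (c). Every step has two {\it ends}, a tail and a head. The head of a step
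and the tail of the next step carry the same index; they form a {\it joint}.
Two extreme ends of paths which share a summation index form a {\it turn}. The
other extreme ends carry fixed indices and are called {\it pinned}. The three
cases are as follows.
\begin{itemize}
\item[(a)] All $4p$ extreme ends are pinned. The lengths $b_s\le m$ are free.
\item[(b)] The $2p$ first tails are pinned. The last heads of paths $2s-1$ and
$2s$ form a turn. The lengths satisfy $b_{2s}=b_{2s+1}$, cyclically.
\item[(c)] In each trace, $2p$ paths are linked cyclically by $2p$ turns. All
lengths equal $m$.
\end{itemize}
If an entry of $\bX$ is used by exactly one step, the expectation of the term
vanishes. If it is used by two steps, they form a block. If it is used by
$d\ge3$ steps, we split them into blocks of sizes 3 and 4 and at most one block
of size 2. Call a step {\it heavy} if its block has size 3 or 4. By \eqref{T},
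$\E|X_{jk}|^d\le n^{(d-2)/12}$, so the expectation of the product of the
entries is at most $n^{H/12}$ in modulus, where $H$ is the number of heavy
steps.

For a partition $\pi$ of the steps into blocks of sizes 2, 3, 4, identify the
two ends of each joint and of each turn, the tails within each block, and the
heads within each block. The classes of ends are called {\it vertices}. Let $v$
be the number of vertices without pinned ends, and let $\Lambda\le rm$ be the
number of steps. In each case the left side is at most
\begin{equation}\label{maj}
\mathfrak M(n)=\sum_{\text{lengths}}\ \sum_\pi n^{\chi(\pi)},\qquad
\chi(\pi)=v-\frac\Lambda2+\frac H{12}.
\end{equation}
For Gaussian entries this follows from Wick's formula.

\medskip\noindent{\it Skeletons.}
Call a vertex {\it ordinary} if it consists of exactly two joints. Its two
incoming steps form a block, and so do its two outgoing steps. Erase the
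ordinary vertices, merging consecutive steps into {\it segments}. We obtain a
{\it skeleton} with $S=2P+H$ segments: $P$ pairs of segments of equal length,
and $H$ heavy segments of length one. Note that $S\le C\sqrt n$. There were
$(\Lambda-S)/2$ ordinary vertices. Hence $\chi=v_0-S/2+H/12$, where $v_0$
counts the vertices of the skeleton without pinned ends.

A term of \eqref{maj} is determined by its skeleton and the $P$ lengths. These
are positive integers with sum at most $rm$. The conditions on the lengths of
the paths impose on them a linear system of some rank $\varrho\le r$. So they
can be chosen in at most
$(rm)^{P-\varrho}/(P-\varrho)!\le C^SS^{-P}n^{(P-\varrho)/2}$ ways. Thus one
skeleton contributes at most
\begin{equation}\label{skel}
C^SS^{-P}n^{v_0-S/4-H/6-\varrho/2}.
\end{equation}

Call a vertex a {\it leaf} if it consists of a single turn, and let $L$ be the
number of leaves. The two segments at a leaf form a pair. Its length enters the
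two equations that involve the two paths of the turn. The columns of the system
belonging to leaves are therefore columns of the incidence matrix of one cycle
in (b), and of $q$ disjoint cycles in (c). A proper subset of the columns of a
cycle is linearly independent. Hence
\begin{equation}\label{rank}
\varrho\ge L-1\ \text{ in (b)},\qquad\varrho\ge L-q\ \text{ in (c)},\qquad
\varrho=L=0\ \text{ in (a)}.
\end{equation}

\medskip\noindent{\it Encoding.}
Read the segments path by path. Each segment either opens a new block or joins
an earlier one. The ends read so far, together with the tail of the current
segment, fall into provisional classes under the joints and blocks known so
far; turns are ignored here. Call a join {\it cheap} if the class of the
current tail has at most $200r$ ends and already contains the tails of the
block that is joined. Otherwise call it {\it expensive}. A cheap join can be
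specified in $200r$ ways, and an expensive one in $S$ ways. So at most
$C^SS^x$ skeletons have $S$ segments and $x$ expensive joins. Consequently
\begin{equation}\label{kraft}
\sum_{\text{skeletons with $S$ segments}}S^{-x}\le C^S .
\end{equation}

Let a vertex $u$ of the skeleton have $2d_u$ ends, $h_u$ incoming heavy
segments and $P_u$ incoming pairs. Let $x_u$ be the number of expensive joins
with tail in $u$. Put $\iota_u=0$ if $u$ has a pinned end, and $\iota_u=1$
otherwise. Then \eqref{skel} equals
\begin{equation}\label{fact}
C^SS^{-x}n^{-\varrho/2}\prod_uw_u,\qquad
w_u=S^{x_u-P_u}n^{\iota_u-d_u/4-h_u/6}.
\end{equation}
Call $u$ {\it terminal} if it contains an extreme end of a path. There are at
most $2r$ terminal vertices. For such a vertex put
$$
\gamma_u=\tfrac14\#\{\text{turns in }u\}-\tfrac18\#\{\text{pinned ends in }u\}
+\tfrac12I\{u\text{ is a leaf}\}.
$$
We claim that
\begin{equation}\label{claim}
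w_u\le C^{d_u}S^{-cd_u}\times
\begin{cases}S^Cn^{\gamma_u}&\text{if $u$ is terminal,}\\1&\text{otherwise.}\end{cases}
\end{equation}

Suppose first that $d_u>100r$. The numbers of heads and of tails in $u$ differ
from $d_u$ by at most $r/2$. At most three quarters of the tails belong to
joining segments, since blocks have at most four members. Hence
$x_u-P_u\le d_u/4+h_u/2+5r/8$. Using $S\le C\sqrt n$ and $h_u\le d_u+r/2$, we
get
$$
w_u\le C^{d_u}n^{r-d_u/24}\le C^{d_u}n^{-r-d_u/48},
$$
which implies \eqref{claim}.

Suppose now that $d_u\le100r$. Then every expensive join at $u$ merges two
provisional classes inside $u$. A new class is created only by the head of a
segment that opens a block, or by the first tail of a path. If $u$ contains
$f_u$ first tails, it follows that $x_u\le P_u+h_u/3+f_u-1$. As
$S^{1/3}\le Cn^{1/6}$, this gives
$$
w_u\le CS^{f_u-1}n^{\iota_u-d_u/4}.
$$
A non-terminal vertex has $f_u=0$ and $d_u\ge3$. If $d_u\ge4$, then
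$w_u\le C/S$. If $d_u=3$, its three heads form one block. Then $h_u=3$ and
$x_u=P_u=0$, so $w_u=n^{-1/4}\le CS^{-1/2}$. Since $d_u$ is bounded,
\eqref{claim} holds in both cases.

For a terminal vertex it suffices to check that $\iota_u-d_u/4\le\gamma_u$.
This is clear if $u$ has a pinned end, and it is an equality for a leaf. Let
$u$ be any other terminal vertex. If it has at least two turns, then $d_u\ge2$
and $\gamma_u\ge1/2$. If it has one turn, then $\gamma_u=1/4$ and $d_u\ge3$.
Indeed, a vertex made of one turn and one joint would have a single head or a
single tail, which is impossible. This proves \eqref{claim}.

Finally, $\sum_ud_u=S$. The sum of the $\gamma_u$ equals $-p/2$ in (a), $L/2$
in (b) and $(pq+L)/2$ in (c). By \eqref{rank}, $\sum_u\gamma_u-\varrho/2$ is at
most the exponent $\gamma$ of $n$ stated in the lemma. Now \eqref{kraft},
\eqref{fact} and \eqref{claim} give
$$
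\mathfrak M(n)\le n^\gamma\sum_{S\ge1}C^SS^{-cS}\le Cn^\gamma .\qedhere
$$
\end{proof}

\begin{thebibliography}{99}
\itemsep=\smallskipamount

\bibitem{ABK} Akemann, G.; Burda, Z.; Kieburg, M. {\em Universality of local
spectral statistics of products of random matrices}. arXiv:2008.11470.

\bibitem{AGT1} Alexeev, N.; G\"otze, F.; Tikhomirov, A. {\em Asymptotic
distribution of singular values of powers of random matrices}. Lithuanian
Math. J. {\bf 50} (2010), 121--132.

\bibitem{AGT2} Alexeev, N.; G\"otze, F.; Tikhomirov, A. {\em On the asymptotic
distribution of the singular values of powers of random matrices}.
arXiv:1012.2743.

\bibitem{AZ} Alexeev, N.; Zograf, P. {\em Hultman numbers, polygon gluings and
matrix integrals}. arXiv:1111.3061.

\bibitem{BGKS} Banks, J.; Garza-Vargas, J.; Kulkarni, A.; Srivastava, N.
{\em Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and
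absolutely continuous perturbations}. arXiv:2005.08930.

\bibitem{BS} Borodin, A.; Sinclair, C. D. {\em The Ginibre ensemble of real
random matrices and its scaling limits}. Comm. Math. Phys. {\bf 291} (2009),
177--224.

\bibitem{BD} Bourgade, P.; Dubach, G. {\em The distribution of overlaps between
eigenvectors of Ginibre matrices}. Probab. Theory Related Fields {\bf 177}
(2020), 397--464.

\bibitem{CM} Chalker, J. T.; Mehlig, B. {\em Eigenvector statistics in
non-Hermitian random matrix ensembles}. Phys. Rev. Lett. {\bf 81} (1998),
3367--3370.

\bibitem{CR} Crawford, N.; Rosenthal, R. {\em Eigenvector correlations in the
complex Ginibre ensemble}. arXiv:1805.08993.

\bibitem{DP} Dubach, G.; Peled, Y. {\em On words of non-Hermitian random
matrices}. arXiv:1904.04312.

\bibitem{Ed} Edelman, A. {\em The probability that a random real Gaussian
matrix has $k$ real eigenvalues, related distributions, and the circular law}.
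J. Multivariate Anal. {\bf 60} (1997), 203--232.

\bibitem{EKS} Edelman, A.; Kostlan, E.; Shub, M. {\em How many eigenvalues of a
random matrix are real?} J. Amer. Math. Soc. {\bf 7} (1994), 247--267.

\bibitem{FS} Feldheim, O. N.; Sodin, S. {\em A universality result for the
smallest eigenvalues of certain sample covariance matrices}. Geom. Funct. Anal.
{\bf 20} (2010), 88--123.

\bibitem{FK} F\"uredi, Z.; Koml\'os, J. {\em The eigenvalues of random
symmetric matrices}. Combinatorica {\bf 1} (1981), 233--241.

\bibitem{Fy} Fyodorov, Y. V. {\em On statistics of bi-orthogonal eigenvectors
in real and complex Ginibre ensembles: combining partial Schur decomposition
with supersymmetry}. Comm. Math. Phys. {\bf 363} (2018), 579--603.

\bibitem{GKT} G\"otze, F.; K\"osters, H.; Tikhomirov, A. {\em Asymptotic
spectra of matrix-valued functions of independent random matrices and free
probability}. arXiv:1408.1732.

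\bibitem{LWW} Liu, D.-Z.; Wang, D.; Wang, Y. {\em Lyapunov exponent,
universality and phase transition for products of random matrices}. Comm. Math.
Phys. {\bf 399} (2023), 1811--1855.

\bibitem{Or} Oravecz, F. {\em On the powers of Voiculescu's circular element}.
Studia Math. {\bf 145} (2001), 85--95.

\bibitem{Se} Seleznova, M. {\em How long does infinite width last? Signal
propagation in long-range linear recurrences}. arXiv:2605.05113.

\bibitem{SD} Seleznova, M.; D\"ornemann, N. {\em Large powers of Ginibre
matrices: singular-value statistics via eigenvalue traces}. arXiv:2611.41087.

\bibitem{WCF} W\"urfel, T. R.; Crumpton, M. J.; Fyodorov, Y. V. {\em Mean
left-right eigenvector self-overlap in the real Ginibre ensemble}.
arXiv:2310.04307.

\end{thebibliography}
\end{document}
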